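# Maximal deviations of kernel regression estimators when nonignorable nonresponse makes the weights heavy-tailed

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the Kim–Yu model for responses that are not missing at random (NMAR), with tilting parameter $\gamma>0$. If the response has an exponential-type upper tail of constant rate $\theta$, the inverse probability weights have tail index $\alpha=1+\theta/\gamma$. We determine the effect on the Studentized maximal deviation of the two-bandwidth estimator of Mojirsheibani (2022). Its Gumbel law survives when $\alpha$ exceeds an explicit threshold between $15/7$ and $3$. Below the threshold, unless the nonrespondents' mean function vanishes, the coverage of the band tends to zero, and the limit is Fréchet as long as $\alpha>2$. We then construct a one-bandwidth band that is asymptotically exact for every $\alpha\ne2$, without knowledge of $\alpha$. For $\alpha<2$ it rests on a Gumbel law for kernel smoothers with infinite variance, whose scale is set by a zero of a parabolic cylinder function. All results require a smooth kernel, and those for NMAR data also require smooth conditional moments and a sufficiently accurate estimator of $\gamma$.

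**Keywords** Kernel regression · Nonignorable missing data · Infinite variance · Self-normalization · Uniform bands

## 1 Introduction

This paper concerns uniform inference for a regression curve $m(x)=E(Y|X=x)$ when $Y$ is unbounded and may be missing. Let $\Delta=1$ if $Y$ is observed and $\Delta=0$ otherwise. The model of Kim and Yu (2011) is

$$\pi(x,y)=P(\Delta=1|X=x,Y=y)=\frac1{1+e^{g(x)+\gamma y}},\tag{1}$$

with $g$ unknown. Mojirsheibani (2022) estimates $\pi$ with one bandwidth, smooths the inversely weighted responses with a smaller one, and proves a Gumbel law for the Studentized maximal deviation. He assumes that $Y$ is bounded and that $\inf\pi>0$. Under (1) with $\gamma>0$, the second condition fails for every response that is unbounded above. For Laplace, logistic or gamma errors, the weights $\Delta/\pi$ even have polynomial tails. What is the limit law then, and can one still construct an exact band?

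Gumbel laws for kernel estimators go back to Bickel and Rosenblatt (1973). For regression, see Liero (1982), Konakov and Piterbarg (1984), and Liu and Wu (2010). Versions with inverse weights under ignorable selection appear in Lee et al. (2017) and Al-Sharadqah and Mojirsheibani (2020). All of these assume a finite variance. Khan and Tamer (2010) and Ma and Wang (2020) allow weights of infinite variance, but for a scalar parameter.

For a single self-normalized sum, Jing et al. (2003) obtained Gaussian tail asymptotics under $2+\epsilon$ moments. With infinite variance, Logan et al. (1973) found the limit law, in which parabolic cylinder functions already appear, and Shao (1997) found the logarithmic order of the tail. A band requires more: the exact tail of the supremum of a self-normalized process. To our knowledge, no asymptotically exact band for a kernel estimator of a conditional mean is available in the stable domain of attraction.

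Section 2.2 locates the point at which the existing band fails (Theorem 1). This happens while the variance is still finite, and the cause is the second bandwidth. Section 2.3 gives the limit law under infinite variance (Theorem 2) and a feasible band (Theorem 3). Section 3 evaluates the constants in an example, and the Appendix contains the proofs. They borrow two devices: the representation of a self-normalized sum as a maximum of ordinary sums, as in Shao (1997), and the likelihood ratio identity of Siegmund and Yakir (2000).

## 2 Main results and methodology

### 2.1 Framework and preliminaries

Let $(X_i,Y_i,\Delta_i)$, $i\le n$, be iid and satisfy (1) with $\gamma>0$. For $\gamma<0$, replace $Y$ by $-Y$. Put

$$W=\Delta e^{\gamma Y},\quad \rho=e^{g},\quad p(x)=P(\Delta=0|X=x),\quad \mu(x)=E(Y|X=x,\Delta=0).$$

By (1), $\rho(x)E(W|x)=p(x)$ and $\rho(x)E(WY|x)=p(x)\mu(x)$. Hence both

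$$Y^*=(\Delta+\rho(X)W)Y\quad\text{and}\quad Z=\mu(X)+(\Delta+\rho(X)W)(Y-\mu(X))$$

have conditional mean $m(X)$. Let $\mathcal X$ be a compact interval with $[0,1]$ in its interior.

**Assumption (A)** The density $f$ of $X$ is positive on $\mathcal X$, and $f,g,m,p,\mu\in C^2(\mathcal X)$.

**Assumption (B)** There are $\theta\in(0,\infty]$ and $\theta_0>0$ such that $\sup_{x\in\mathcal X}E(e^{tY}|x)<\infty$ for $-\theta_0\le t<\theta$. If $\theta>\gamma$, then $\sigma_*^2(x)=\mathrm{Var}(Y^*|x)$ and $\mathrm{Var}(Z|x)$ are positive and Lipschitz on $\mathcal X$.

**Assumption (B′)** Assumption (B) holds with $\theta<\infty$, and for large $y$ the conditional density of $Y$ is $A(x,y)y^ke^{-\theta y}$, where $k\in\mathbb R$ and $A(x,\cdot)\in C^1$. As $y\to\infty$, uniformly on $\mathcal X$, we have $y\,\partial_yA(x,y)\to0$ and $A(x,y)\to A(x)$, a positive continuous function.

**Assumption (C)** The kernel $K\in C^2(\mathbb R)$ is a symmetric density that vanishes outside $[-1,1]$ and is maximal at $0$. Its second derivative is absolutely continuous, and $K'''$ has bounded variation.

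**Assumption (D)** $h=n^{-\delta}$ with $1/5<\delta<1/3$, and $\widehat\gamma-\gamma=O_p(n^{-\epsilon}(nh)^{-1/2})$ for some $\epsilon>0$.

Bounded and Gaussian responses have $\theta=\infty$. Location models with Laplace, logistic or gamma errors have the tail in (B′). Assumption (C) admits the triweight kernel, but not the Epanechnikov kernel.

Like Mojirsheibani (2022), we take $\widehat\gamma$ as given. It requires extra information, such as a random follow-up of nonrespondents. In that design the units with known $Y$ obey (1) with $g$ shifted by a constant, so $\gamma$ can be fitted without inverse weights.

Throughout, $\widehat W_i=\Delta_ie^{\widehat\gamma Y_i}$, $K_i=K((x-X_i)/h)$, $c_K=\int K^2$, and

$$\alpha=1+\theta/\gamma,\qquad N=nh,\qquad L=\log(1/h).$$

Unmarked suprema are over $x\in[0,1]$. For $1<a<2$, let $z(a)\in(0,1)$ be the root of

$$\int_0^\infty\big(e^{-zy-y^2/2}-1+zy\big)y^{-1-a}\,dy=0.\tag{2}$$

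The integral is negative at $z=0$, positive at $z=1$, and has a positive derivative in $z\ge0$. Thus $z(a)$ is well defined and smooth. It is the positive zero of the parabolic cylinder function $D_a$. Put $z(2)=1$ and

$$\Omega(a)=\frac1{\pi a}\left(\frac{\int K^{a-2}K'^2}{\int K^a}\right)^{1/2}\ \ (1<a<2),\qquad \Omega(2)=\frac1\pi\left(\frac{\int K'^2}{\int K^2}\right)^{1/2}.$$

### 2.2 The two-bandwidth estimator and its maximal deviation

Let $\lambda=(\log n)^{1/2}n^{-\beta}$ with $1/5<\beta<\delta$. The estimator in equations (19)–(21) of Mojirsheibani (2022), which has no auxiliary noise, is $\widehat m_n(x)=\sum K_i\widehat Y_i/\sum K_i$, where

$$\widehat Y_i=(\Delta_i+\widetilde\rho(X_i)\widehat W_i)Y_i,\qquad \widetilde\rho(x)=\frac{\sum_j(1-\Delta_j)K((x-X_j)/\lambda)}{\sum_j\widehat W_jK((x-X_j)/\lambda)}.$$

Its Studentized deviation is

$$\widehat T_n(x)=\frac{\sum K_i(\widehat Y_i-m(x))}{\{c_K\sum K_i(\widehat Y_i-\widehat m_n(x))^2\}^{1/2}}.$$

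**Theorem 1** *Assume (A)–(D), and put $\alpha^*=2/(1+\delta-2\beta)\in(15/7,3)$.*

*(a) If $\alpha>\alpha^*$, then $P\{\tfrac12\sup\widehat T_n^2-L\le v\}\to\exp(-\Omega(2)e^{-v})$.*

*For (b) and (c), assume also (B′) and that $\mu\not\equiv0$ on $[0,1]$.*

*(b) If $2<\alpha<\alpha^*$, put $\omega_n=(n\log^kn)^{1/\alpha}\sqrt N/(n\lambda)=n^{1/\alpha-1/\alpha^*+o(1)}$ and $\psi=K(0)\rho|\mu|/(\sigma_*\sqrt{c_Kf})$. Then, for $v>0$,*

$$P\{\sup|\widehat T_n|\le v\omega_n\}\to\exp\left\{-\frac{v^{-\alpha}}{(\theta+\gamma)^{k+1}}\int_0^1\frac{\psi^\alpha Af}{\rho}\,dx\right\}.$$

*(c) If $\alpha\le2$, then $P\{\sup|\widehat T_n|\ge n^\epsilon\}\to1$ for some $\epsilon>0$.*

Part (a) is the classical Gumbel law, written for the squared statistic. The classical critical value is $O(\sqrt{\log n})$, so in cases (b) and (c) the coverage of the band tends to zero.

**Remark 1** A large weight within distance $h$ of $x$ inflates the numerator and the denominator of $\widehat T_n(x)$ together. A large weight at a distance between $h$ and $\lambda$ depresses $\widetilde\rho$, and the denominator does not grow in response. This causes the transition. With $\pi$ known, the proof shows that (a) holds for all $\alpha>2$.

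### 2.3 The proposed estimator and its maximal deviation

We begin with a result that does not involve missing data. Let $(X_i,\xi_i)$ be iid, with $f$ positive and Lipschitz on $\mathcal X$ and $E(\xi|x)=0$ there. Put

$$S=\sum K_i\xi_i,\qquad V=\sum K_i^2\xi_i^2,\qquad V^\circ=c_K\sum K_i\xi_i^2.$$

**Case 1.** $\sup_{\mathcal X}E(|\xi|^q|x)<\infty$ for some $q>2$, and $\sigma^2(x)=E(\xi^2|x)$ is positive and Lipschitz. Set $a=a_n=2$.

**Case 2.** $\sup_{\mathcal X}E(\xi^2\mathbf 1\{\xi<0\}|x)<\infty$, and $\bar F_x(s)=P(\xi>s|x)$ satisfies, uniformly on $\mathcal X$ as $s\to\infty$,

$$\bar F_x(s)\sim A_0(x)s^{-a}(\log s)^r,\qquad -\frac{s\bar F_x'(s)}{\bar F_x(s)}=a-\frac{r+o(1)}{\log s}.\tag{3}$$

Here $1<a<2$, $r\in\mathbb R$, and $A_0$ is positive and continuous. Set $a_n=a-ar/\log N$.

**Theorem 2** *Assume (C), and let $h=n^{-\delta}$ with $0<\delta<1/2$. In both cases,*

$$P\left\{\frac{z^2(a_n)}2\sup\frac{S^2}V-L\le v\right\}\to\exp(-\Omega(a)e^{-v}).$$

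*In Case 1, $V$ may be replaced by $V^\circ$.*

Thus the limit remains Gumbel under infinite variance, but the maximal deviation is asymptotically larger by the factor $1/z(a)>1$.

To apply this result, we estimate the augmented response $Z$, in the manner of Robins et al. (1994), using the single bandwidth $h$. The weights are capped in the pilot estimates only. With $\overline W_i=\min(\widehat W_i,\sqrt N)$, let

$$\check\rho=\frac{\sum K_i(1-\Delta_i)}{\sum K_i\overline W_i},\qquad\check\mu=\frac{\sum K_i\overline W_iY_i}{\sum K_i\overline W_i},\qquad \check Z_i=\check\mu+(\Delta_i+\check\rho\,\widehat W_i)(Y_i-\check\mu),$$

$$\check m(x)=\frac{\sum K_i\check Z_i}{\sum K_i},\qquad \check s^2(x)=\frac{\sum K_i^2(\check Z_i-\check m(x))^2}{(\sum K_i)^2}.$$

Let $U_{(1)}\ge U_{(2)}\ge\cdots$ be the ordered values of $\widehat W_iY_i\mathbf 1\{0\le X_i\le1\}$, and put $l=\lceil1/h\rceil$. The estimator of Hill (1975) is

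$$\widehat\alpha=\Big\{l^{-1}\sum_{i\le l}\log(U_{(i)}/U_{(l+1)})\Big\}^{-1}.$$

Set $\widehat a=\widehat\alpha$ if $U_{(l+1)}>\sqrt N$ and $1<\widehat\alpha<2$. Otherwise set $\widehat a=2$.

**Theorem 3** *Assume (A), (C) and (D), and either (B) with $\alpha>2$ or (B′) with $\alpha<2$. Then*

$$P\left\{\frac{z^2(\widehat a)}2\sup\frac{(\check m-m)^2}{\check s^2}-\log\frac{\Omega(\widehat a)}h\le v\right\}\to\exp(-e^{-v}).$$

*Consequently, the band*

$$\check m(x)\pm\frac{\check s(x)}{z(\widehat a)}\left\{2\log\frac{\Omega(\widehat a)}{h\,|\log(1-\eta)|}\right\}^{1/2},\qquad x\in[0,1],$$

*contains $m$ with probability tending to $1-\eta$.*

**Remark 2** For $\alpha<2$, Hill's estimator has a bias of order $1/\log n$. With $1/h$ order statistics, this bias is exactly the correction $a_n-\alpha$ that Theorem 2 requires. Using the true $\alpha$ in place of $\widehat a$ would shift the limit by

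$$\frac{2\alpha(\alpha+k)\delta\, z'(\alpha)}{(1-\delta)z(\alpha)}.$$

Here $z'>0$, by implicit differentiation, because the integrand of (2) changes sign once, from negative to positive. The true index therefore gives the wrong coverage unless $k=-\alpha$.

**Remark 3** At a fixed $x$ the band has width $N^{1/a-1}n^{o_p(1)}$, where $a=\min(\alpha,2)$. It is wider near the largest weights, and its maximal width does not shrink if $\alpha<1/(1-\delta)$. We make no claim of optimal width. The results hold for a fixed distribution. They do not cover $\alpha=\alpha^*$ in Theorem 1, $\alpha=2$ in Theorem 3, or a rate $\theta$ in (B′) that varies with $x$.

## 3 A numerical example

The following values come from the formulas above; no simulation was carried out. Let $Y-m(X)$ be standard Laplace and independent of $X$, so that $\theta=1$ and $k=0$. Take $\delta=0.3$ and $\beta=0.25$, so that $\alpha^*=2.5$, and suppose $\mu\not\equiv0$.

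The two-bandwidth band is asymptotically exact for $\gamma<2/3$ and has limiting coverage zero for $\gamma>2/3$. The variance of the weights, however, stays finite for all $\gamma<1$. The proposed band is asymptotically exact for all $\gamma\ne1$.

For the triweight kernel, $\int K^{a-2}K'^2/\int K^a=3(6a+1)/\{a(3a-1)\}$. At $\gamma=2$ we have $\alpha=3/2$, $\Omega(3/2)\approx0.51$ and $z(3/2)\approx0.55$. The critical value is then asymptotically about $1.8$ times the classical one.

## Appendix: Proofs

The constants $C,c,\epsilon>0$ may change from line to line. Stochastic orders are uniform in $x$ and $i$. We write $A_n\preceq B_n$ if $A_n=O_p(n^tB_n)$ for every $t>0$. In the missing-data setting, $a=\min(\alpha,2)$. We first state four lemmas.

**Lemma 1** *Assume (A)–(C). Let $\bar h\in\{h,\lambda\}$, $\bar N=n\bar h$ and $\bar K_i=K((x-X_i)/\bar h)$. Let $\zeta_i$ be a linear combination of $1,\Delta_i,\Delta_iY_i,W_i,W_iY_i$. Suppose its coefficients are nonrandom functions of $(x,X_i)$ that, for $|x-X_i|\le\bar h$, are bounded and $O(n)$-Lipschitz in $x$. Then, for $1\le\tau\le n$ and $x$ in a neighborhood of $[0,1]$,*

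$$\Big|\sum\bar K_i\zeta_i\mathbf 1\{W_i\le\tau\}-nE\bar K_1\zeta_1\Big|\preceq(\bar N\tau^{2-a})^{1/2}+\tau+\bar N\tau^{1-a},$$

$$\#\{i:|X_i-x|\le\bar h,\ W_i>\tau\}\preceq1+\bar N\tau^{-a}.$$

*Also, $|Y_i|\preceq1$ and $W_i\preceq n^{1/\alpha}$ for $X_i\in\mathcal X$.*

**Lemma 2** *In the setting of Theorem 2, with sample size $n$ or Poisson$(n)$, we have $N^{2/a}\preceq V\le CV^\circ$. In Case 1, $V^\circ\ge(1-o_p(1))c_KNf\sigma^2$.*

For the next two lemmas the sample size is Poisson$(n)$. Fix $B\ge2$ and let $x_0\in[0,1]$. Define $d$ by $Nf(x_0)\sigma^2(x_0)/d^2=L$ in Case 1, and by $Nf(x_0)\bar F_{x_0}(d)=L$ in Case 2. The points

$$(s_i,w_i)=((X_i-x_0)/h,\ \xi_i/d),\qquad -2\le s_i\le B+2,$$

form a Poisson process. Write its intensity as $L\,ds\,\nu_s(dw)$.

Fix $\kappa>0$ with $1-30\kappa>1/a$, and put $\bar R=L^{1-30\kappa}$. Let $R=\bar R$ in Case 2, and $R=n^{-\epsilon_0}$ with $\epsilon_0$ small in Case 1. Call a point *retained* if $|w_i|\le R$, and let $\nu_s^R$ be the corresponding restriction of $\nu_s$. Define

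$$\phi(y)=z(a_n)y-y^2/2,\qquad \ell(t,b)=\sum_{\rm retained}\phi\big(bK(t-s_i)w_i\big).$$

Then $\sup_b\ell(t,b)=z^2(a_n)S^2/(2V)$, computed at $x_0+ht$ from the retained points.

**Lemma 3** *Uniformly in $x_0$ and $s$:*

*(i) $\int w\,d\nu_s^R\to0$. The finite measure $(w^2\wedge|w|)\nu_s^R(dw)$ converges weakly to the unit mass at $0$ in Case 1, and to $(w^2\wedge w)aw^{-1-a}dw$ on $(0,\infty)$ in Case 2.*

*(ii) For large $n$, $L\nu_s(|w|>R)\le L^{-\epsilon}$ and $\int_{|w|\le L^{-1/2}}w^2d\nu_s^R\ge L^{-1/2}$.*

*(iii) $L\int(e^{\phi(bw)}-1)\,d\nu_s^R\to0$ uniformly for bounded $b$, with $b\le0$ in Case 2.*

**Lemma 4** *Let $M^*=\sup\{\ell(t,b):0\le t\le B,\ b\in\mathbb R\}$. Uniformly in $x_0$, for each fixed $v$,*

$$P(M^*>L+v)=(1+o(1))B\,\Omega(a)\,he^{-v}.\tag{4}$$

*Moreover, for some $c_0<1$, $P(M^*>y)\le CL^8e^{-y}+o(h)$ uniformly in $y\ge c_0L$.*

**Proof of Theorem 2** First let the sample size be Poisson$(n)$. The number of non-retained points is independent of $M^*$. By Lemma 3(ii), it equals $j\ge1$ with probability at most $L^{-\epsilon j}$. By the Cauchy–Schwarz inequality, restoring one point raises $S^2/V$ or $S^2/V^\circ$ by at most $C$. Furthermore,

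$$\sum_{j\ge1}L^{-\epsilon j}P(M^*>L+v-Cj)=o(h).$$

To see this, use (4) for $j\le9/\epsilon$, the second bound of Lemma 4 for $9/\epsilon<j\le cL$, and the bound $1$ for $j>cL$. Hence (4) also holds when all points are used.

In Case 1, the retained sums $\sum K^2(t-s_i)w_i^2$ and $c_K\sum K(t-s_i)w_i^2$ both have mean $c_KL(1+O(n^{-\epsilon}))$, and their terms are $O(R^2)$. By summation by parts and Bernstein's maximal inequality, their ratio is $1+O(n^{-\epsilon})$, uniformly in $t$, outside an event of probability $o(h)$. So the same conclusion holds with $V^\circ$.

Divide $[0,1]$ into alternating intervals of lengths $Bh$ and $2h$. The suprema over the long intervals are independent. The probability that none exceeds $L+v$ therefore tends to $\exp\{-B\Omega(a)e^{-v}/(B+2)\}$. The probability of an exceedance elsewhere is at most $2\Omega(a)e^{-v}/(B+2)+o(1)$. Letting $B\to\infty$ proves the Poisson version.

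A sample of size $n$ differs from the Poisson sample by $O_p(\sqrt n)$ points. Order those in $\mathcal X$ by $X_i$, and take $1<q<a$. By the von Bahr–Esseen and Doob inequalities, their maximal partial sum is $O_p(n^{1/(2q)})$. Their Euclidean norm obeys the same bound. Thus $S$, $\sqrt V$ and $\sqrt{V^\circ}$ change by $O_p(n^{1/(2q)})$. Since $\delta<1/2$, Lemma 2 shows that this is $O_p(n^{-\epsilon}\sqrt V)$ for $q$ close to $a$, which does not affect the limit. □

**Proof of Theorem 1** Take $\xi=Y^*-m(X)$. Lemma 1 with $\tau=N^{1/a}$ gives

$$\Big|\sum K_i\zeta_i-nEK_1\zeta_1\Big|\preceq N^{1/a}+\max_iK_iW_i.\tag{5}$$

A large $W$ forces a large $Y$, so $1+W\le C(1+|\xi|)$. Whenever Lemma 2 applies, the right side of (5) is therefore $\preceq\sqrt V$.

Write $\widehat Y_i=Y_i^*+u_i\rho(X_i)W_iY_i$, where $1+u_i=e^{(\widehat\gamma-\gamma)Y_i}\widetilde\rho(X_i)/\rho(X_i)$. With $\bar N=n\lambda$, put

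$$G(x)=\frac{\rho(x)}{\bar Nf(x)p(x)}\sum_jK\Big(\frac{x-X_j}\lambda\Big)W_j\mathbf 1\{W_j>\bar N^{1/a}\}.$$

By (D), $e^{(\widehat\gamma-\gamma)Y_i}=1+O_p(n^{-\epsilon}N^{-1/2})$. Apply Lemma 1 with $\tau=\bar N^{1/a}$ to both sums in $\widetilde\rho$. Their smoothing bias is $O(\bar N\lambda^2)=o(\bar N^{1/2})$, and $\bar N/N\ge n^{\delta-\beta}$. Hence

$$u_i=-\frac{G(X_i)}{1+G(X_i)}+O_p(n^{-\epsilon}N^{1/a-1}),\qquad G\preceq n^{1/\alpha}/\bar N.\tag{6}$$

Suppose $\alpha>2$. Then $\xi$ falls under Case 1, and $u_i=O_p(n^{-\epsilon})$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$\sum K_iW_i^2Y_i^2=O_p(V^\circ),\qquad\sum K_iW_i|Y_i|=O_p(\sqrt{NV^\circ}).\tag{7}$$

By (5), $|\sum K_i(m(X_i)-m(x))|\preceq Nh^2+h\sqrt V$, which is $O_p(n^{-\epsilon}\sqrt{V^\circ})$ because $\delta>1/5$. The triangle inequality and (7) now show that the denominator of $\widehat T_n$ is $(1+O_p(n^{-\epsilon}))\sqrt{V^\circ}$. Thus

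$$\widehat T_n=(1+O_p(n^{-\epsilon}))\frac{S+\sum K_iu_i\rho(X_i)W_iY_i}{\sqrt{V^\circ}}+O_p(n^{-\epsilon}).\tag{8}$$

*(a)* Since $\sqrt N/\bar N\le n^{-1/\alpha^*}$, (6) gives $u_i=O_p(n^{-\epsilon}N^{-1/2})$. The claim follows from (7), (8) and Theorem 2.

*(b)* Put $H=(n\log^kn)^{1/\alpha}$. By (1) and (B′),

$$nP(W>vH|x)\to v^{-\alpha}A(x)\big/\{\rho(x)(\theta+\gamma)^{k+1}\}.\tag{9}$$

Call $j$ *large* if $X_j\in\mathcal X$ and $W_j>n^{-\epsilon_1}H$, with $\epsilon_1$ small. With probability tending to one, no two large points are within $4\lambda$ of each other, and none is within $4\lambda$ of $0$ or $1$.

Let $G_0$ be the part of $G$ due to the large points. Then $G_0=O_p(H/\bar N)$, and $G-G_0=o_p(H/\bar N)$ by Lemma 1. Since $h/\lambda\to0$, (6) gives $u_i=-G_0(x)+o_p(H/\bar N)$ for $|X_i-x|\le h$. By (5), (7) and (8),

$$\widehat T_n(x)=-G_0(x)\,N(fp\mu)(x)\big/\sqrt{V^\circ(x)}+o_p(\omega_n).$$

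Let $j$ maximize $\psi(X_j)W_j$ over $X_j\in[0,1]$. Lemma 2 gives $\sup|\widehat T_n|/\omega_n\le\psi(X_j)W_j/H+o_p(1)$.

For the reverse inequality take $x=X_j+2h$. Given $(j,X_j,W_j)$, the other observations are iid from their law conditioned on an event of probability $1-o_p(1)$. The conditional mean of $V^\circ(x)$ is therefore at most $(1+o_p(1))c_KN(f\sigma_*^2)(x)$. Together with Lemma 2, this shows that $V^\circ(x)/\{c_KN(f\sigma_*^2)(x)\}\to_p1$. Hence $\sup|\widehat T_n|/\omega_n=\psi(X_j)W_j/H+o_p(1)$, and (9) gives the limit.

*(c)* Choose a closed subinterval of $(0,1)$ on which $\mu\neq0$. Let $j$ maximize $W_j$ there, so that $W_j=n^{1/\alpha+o_p(1)}$, and take $x=X_j+2h$. By the same conditioning, the other weights within $2\lambda$ of $x$ are $\preceq\bar N^{1/\alpha}$, and those within $h$ of $x$ are $\preceq N^{1/\alpha}$. Consequently $G(x)=n^{1/\alpha+o_p(1)}/\bar N$, and $G(X_i)=G(x)(1+O_p(n^{-\epsilon}))$ for $|X_i-x|\le h$.

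Put $\bar u=G(x)/(1+G(x))$. Since $\beta-\delta(1-1/\alpha)\ge\beta-\delta/2>0$, we have $\bar uN^{1-1/\alpha}\ge n^\epsilon$ with probability tending to one. By (6), $u_i=-\bar u(1+O_p(n^{-\epsilon}))$. By (5), the numerator of $\widehat T_n(x)$ is then $-\bar uN(fp\mu)(x)(1+o_p(1))$.

The squared denominator is $\preceq\sum K_i(1+W_i)^2$. This is $\preceq N^{2/\alpha}$, by the bound on the weights and the conditional Markov inequality for their truncated squares. This proves (c). □

**Proof of Theorem 3** Take $\xi=Z-m(X)$. If $\alpha>2$, Case 1 holds. If $\alpha<2$, the negative part of $\xi$ is at most $C(1+|Y|)$. For large $s$, the event $\xi>s$ means that $\Delta=1$ and $Y>y$, where

$$s=(1+\rho e^{\gamma y})(y-\mu)+\mu-m.$$

The respondents' subdensity is asymptotic to $A\rho^{-1}y^ke^{-\alpha\gamma y}$ and has logarithmic derivative $-\alpha\gamma+(k+o(1))/y$. Its hazard rate is therefore $\alpha\gamma-(k+o(1))/y$. Also, $d\log s/dy=\gamma+(1+o(1))/y$. These facts give (3) with $a=\alpha$ and $r=\alpha+k$. The same calculation applies to $WY$.

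In both cases $1+W\le C(1+|\xi|)$. So the right side of (5) is $\preceq\sqrt V$, and

$$\sum K_i(1+W_i)\preceq N+\sqrt V,\qquad\sum K_i^2(1+W_i)^2\preceq V.\tag{10}$$

Below, $\rho,\mu,m$ are evaluated at $x$. Lemma 1 with $\tau=\sqrt N$ gives

$$|\check\rho-\rho|+|\check\mu-\mu|\preceq N^{-(a-1)/2}.$$

By (D) and (10), replacing $\widehat W_i$ by $W_i$ in $\check Z_i$ changes $\sum K_i\check Z_i$ by $O_p(n^{-\epsilon}\sqrt V)$. Make this replacement and put $Z_i(x)=\mu+(\Delta_i+\rho W_i)(Y_i-\mu)$. Then

$$\check Z_i-Z_i(x)=(\check\rho-\rho)W_i(Y_i-\mu)-(\check\mu-\mu)(\Delta_i+\rho W_i-1)-(\check\rho-\rho)(\check\mu-\mu)W_i.$$

The kernel sums of $W_i(Y_i-\mu)$ and of $\Delta_i+\rho W_i-1$ have means $O(Nh^2)$, so they are $\preceq\sqrt V$ by (5). The last term contributes $\preceq N^{1-a}(N+\sqrt V)$. This is $O_p(n^{-\epsilon}\sqrt V)$ because $2-a<1/a$.

Next, (5) applied to $(Z_i(x)-m-\xi_i)/h$ gives $|\sum K_i(Z_i(x)-m)-S|\preceq Nh^2+h\sqrt V$. Altogether,

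$$(\check m-m)\sum K_i=S+O_p(n^{-\epsilon}\sqrt V).$$

Moreover, $|\check Z_i-m-\xi_i|\preceq n^{-\epsilon}(1+W_i)$ for $|X_i-x|\le h$, and $|\check m-m|\preceq\sqrt V/N$. By (10), $\check s\sum K_i=(1+O_p(n^{-\epsilon}))\sqrt V$. In view of Theorem 2, it remains to show that $P(\widehat a=2)\to1$ if $\alpha>2$, and that $\widehat a=a_n+o_p(1/L)$ if $\alpha<2$.

Replacing $\widehat\gamma$ by $\gamma$ multiplies the $U_{(i)}$ by $1+O_p(n^{-\epsilon})$, so we may use $\gamma$. If $\alpha>2$, the expected number of $U_{(i)}$ above $\sqrt N/2$ is $o(n/N)=o(l)$, which proves the first claim.

If $\alpha<2$, the variable $WY\mathbf 1\{0\le X\le1\}$ has a tail of the form (3), and $\log U_{(l+1)}/\log N\to_p1/\alpha>1/2$. Given $U_{(l+1)}=s$, the $l$ unordered log-excesses are iid with survival function $\exp\{-\alpha v+(r+o(1))\log(1+v/\log s)\}$. Their variance is bounded, and their mean is

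$$\frac1\alpha+\frac{r+o(1)}{\alpha^2\log s}=\frac1{a_n}+o_p(1/L).$$

Since $l^{-1/2}=o(1/L)$, the second claim follows. □

**Proof of Lemma 1** For $1\le q<\alpha$ and any $j\ge0$, (1) gives

$$E(|Y|^jW^q|x)\le\rho(x)^{-1}E(|Y|^je^{(q-1)\gamma Y}|x)\le C.$$

This and (B) yield the bounds on the maxima, and allow us to discard observations with $|Y_i|>C\log n$. For every $t>0$, a truncated summand is then $O(\tau\log n)$, has variance $O(\bar h\tau^{2-a+t})$, and has truncation bias $O(\bar h\tau^{1-a+t})$. Apply Bernstein's inequality on a grid of mesh $n^{-4}$, and interpolate by the Lipschitz property. For the counts, apply it on $O(1/\bar h)$ covering intervals. □

**Proof of Lemma 2** In Case 1, apply Bernstein's inequality on a grid to the sums with $\xi_i^2$ replaced by $\xi_i^2\wedge A_1$, and let $A_1\to\infty$. In Case 2, fix a small $t>0$. An interval of length $ch$ contains on average at least $n^\epsilon$ points with $\xi_i>n^{-t}N^{1/a}$. With probability tending to one, every $x$ therefore has such a point with $K_i\ge K(0)/2$. Finally, $K^2\le K(0)K$. □

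**Proof of Lemma 3** We have $\int w\,d\nu_s=0$. Put $F(w)=e^{\phi(bw)}-1-z(a_n)bw$. Since $e^\phi-1$ is bounded, (iii) follows from (ii) once we show that $\int F\,d\nu_s=o(1/L)$.

In Case 1, take $q\le3$. Then $\int w^2d\nu_s=1+O(h)$, $\int|w|^qd\nu_s=O(n^{-\epsilon})$ and $|F(w)|\le C|w|^q$. All claims follow by Markov's inequality when $\epsilon_0$ is small.

In Case 2, $d=N^{1/a+o(1)}$, so $\int_{w<0}w^2d\nu_s=O(n^{-\epsilon})$. Write $\bar\nu(w)=\nu_s(w,\infty)$. By (3), $\bar\nu(1)\to1$. Integrating the second relation in (3) gives, for any fixed $A_1$,

$$\bar\nu(w)=\bar\nu(1)w^{-a_n}\{1+o(|\log w|/L)\},\qquad L^{-A_1}\le w\le L^{A_1}.$$

It also gives $\bar\nu(w)\le C\max(w^{-a-t},w^{-a+t})$ for all $w>0$ and any fixed $t>0$; for $w\le C/d$, use $\bar\nu\le CN$. These bounds imply (i) and (ii).

Finally, $|F'(w)|\le C(|w|\wedge1)$. For $A_1$ large, the same bounds give

$$\int_0^\infty F\,d\nu_s=\int_0^\infty F'\bar\nu\,dw=\bar\nu(1)\int_0^\infty F'(w)w^{-a_n}dw+o(1/L).$$

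For $b\le0$ the last integral vanishes, by scaling and (2). □

**Proof of Lemma 4** Write $\vartheta=(t,b)$, $y=bK(t-s)w$ and $z=z(a)$. Double integrals are with respect to $ds\,\nu_s^R(dw)$. Let $\langle F\rangle$ denote $\lim_{w\to0}F(w)/w^2$ in Case 1, and $\int_0^\infty F(w)aw^{-1-a}dw$ in Case 2. Inside these brackets, $\phi$ is formed with $z$. All limits of double integrals below follow from Lemma 3(i).

*Step 1: reduction to a compact set.* Let $\mathcal E$ be the event that $\sup_s|\sum_{s_i\le s}w_i|$ and $\sum w_i^2$ are at most $L^4$. The variables $\pm\sum w_i/L$ and $\sum w_i^2/L^2$ have bounded exponential moments. Doob's inequality therefore gives $P(\mathcal E^c)\le Ce^{-L^2}$. On $\mathcal E$, summation by parts shows that $\ell$ is $CL^4$-Lipschitz on bounded sets. Exponential bounds thus pass from single points to suprema at the cost of a power of $L$.

For any $A_1\ge1$,

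$$\ell\le\tfrac12\#\{i:|w_i|>A_1\}+C|b|\sup_s\Big|\sum_{s_i\le s,\,|w_i|\le A_1}w_i\Big|.$$

The count is Poisson with mean at most $CL/A_1$. Choose $A_1$ large and then $b_1$ small. Chernoff bounds give $\ell\le L/2$ for all $|b|\le b_1$, outside an event of probability $O(e^{-2L})$.

For $u>0$ and $b$ of sign $\pm$,

$$L^{-1}\log Ee^{u\ell(\vartheta)}\to|b|^a\,\Psi_\pm(u)\int K^a,\qquad\Psi_\pm(u)=\langle e^{u\phi(\pm w)}-1\mp uzw\rangle.$$

The functions $\Psi_\pm$ are strictly convex and vanish at $0$. We have $\Psi_-(1)=0$ by the choice of $z$. We also have $\Psi_+(z^{-2})\le0$, because $e^{y-y^2/2}\le1+y$ for $y\ge0$. Hence $\Psi_\pm(1/2)<0$.

For $b_2$ large, it follows that $\sup_t\ell(t,\pm b_2)\le0$ outside an event of probability $o(h)$. By concavity in $b$, we then have $\ell\le0$ for all $|b|\ge b_2$. In Case 2, taking $u=z^{-2}$ shows that the supremum over $b\in[b_1,b_2]$ exceeds $c_0L$ with probability $o(h)$, provided that $z^2<c_0<1$.

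It therefore suffices to study $M=\max_\Theta\ell$. Here $\Theta=[0,B]\times\{b_1\le|b|\le b_2\}$, restricted to $b<0$ in Case 2.

*Step 2: change of measure.* Let $\Lambda(\vartheta)=\log Ee^{\ell(\vartheta)}=L\iint(e^{\phi(y)}-1)$. By Lemma 3(iii), $\Lambda\to0$ uniformly near $\Theta$. Put $dP_\vartheta=e^{\ell(\vartheta)-\Lambda(\vartheta)}dP$. Under $P_\vartheta$ the points are Poisson, with intensity multiplied by $e^{\phi(y)}$.

Let $\Sigma=\int_\Theta e^{\ell-\Lambda}$, $L_v=L+v$ and $\chi(u)=e^{-u}\mathbf 1\{u>0\}$. By Fubini's theorem,

$$P(M>L_v,\mathcal E)=e^{-L_v}\int_\Theta E_\vartheta\Big[\frac{e^M}\Sigma\chi(M-L_v);\mathcal E\Big]d\vartheta.\tag{11}$$

On $\mathcal E$ we have $e^M/\Sigma\le CL^8$. Since (11) holds at every level, the second assertion of the lemma follows.

We may also ignore in (11) any event whose $P_\vartheta$-probability is uniformly smaller than every power of $1/L$. Call such events *negligible*. The event $\mathcal E^c$ is negligible, by the Cauchy–Schwarz inequality and $Ee^{2\ell}=e^{O(L)}$.

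*Step 3: local expansion.* Since $K\ge0$ and $K''$ is bounded, $K'^2\le CK$. For derivatives in $\vartheta$ of order $0\le j\le3$, this gives

$$|\nabla^j\phi(y)|\le C|w|\ \ (|w|\le1),\qquad|\nabla^j\phi(y)|\le C(1+y^2)|w|^{j/2}\ \ (|w|>1).\tag{12}$$

For $|w|\le1$, $\nabla^3e^{\phi(y)}$ is linear in $w$ up to $O(w^2)$. Together with (12), this yields $\nabla^3\Lambda=O(L\bar R^{1/2})$. So $\tau\mapsto\Lambda(\vartheta+\tau/\sqrt L)$ tends to zero on the unit ball and has bounded third derivatives. By interpolation, $\nabla\Lambda=o(\sqrt L)$ and $\nabla^2\Lambda=o(L)$.

Consequently $E_\vartheta\nabla\ell(\vartheta)=o(\sqrt L)$, and

$$\mathbf J_n:=-L^{-1}E_\vartheta\nabla^2\ell(\vartheta)=\iint(\nabla\phi)^{\otimes2}e^\phi+o(1)\to\mathbf J(b),$$

$$\mathbf J(b)=J_0\,\mathrm{diag}\Big(|b|^a\!\int K^{a-2}K'^2,\ |b|^{a-2}\!\int K^a\Big),\qquad J_0=\langle w^2(z+w)^2e^{\phi(-w)}\rangle.$$

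The off-diagonal entry vanishes because $\int K^{a-1}K'=0$.

The cumulant of order $q$ of a sum $\sum F(s_i,w_i)$ is $L\iint F^qe^\phi$. By (12), the centered $\ell(\vartheta)$ and $\nabla\ell(\vartheta)$ are $O(\sqrt L)$ in every moment norm, and the centered Hessian is $O(\sqrt{L\bar R})$. Outside a negligible event, therefore,

$$|\ell(\vartheta)-E_\vartheta\ell(\vartheta)|+|\nabla\ell(\vartheta)|\le L^{(1+\kappa)/2},\qquad|\nabla^2\ell(\vartheta)+L\mathbf J_n|\le L^{1-3\kappa}.\tag{13}$$

Now consider the ball $|\tau|\le L^{-1/2+\kappa}$ about $\vartheta$. The following two statements hold outside a negligible event.

- Points with $|w_i|\le1$ contribute $O(L)$ to $\nabla^3\ell$. Indeed, their partial sums and their sum of squares are $O(L)$, and $K'''$ has bounded variation.
- Points with $|w_i|>1$ satisfy $\sum|w_i|=O(L)$. They also satisfy $|y_i|\le\log L$ at $\vartheta$, owing to the factor $e^\phi$. Since $\sqrt K$ is Lipschitz, $|y_i|\le C\log L$ throughout the ball. By (12), they contribute $O(L\bar R^{1/2}\log^2L)$.

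Thus $\nabla^3\ell=O(L^{3/2-4\kappa})$ on the ball, and there

$$\ell(\vartheta+\tau)=\ell(\vartheta)+\tau^{\top}\nabla\ell(\vartheta)-\tfrac L2\tau^{\top}\mathbf J_n\tau+O(L^{-\kappa}).\tag{14}$$

For any $\vartheta'\in\Theta$, with $y'$ the corresponding value of $y$,

$$\log E_\vartheta e^{(\ell(\vartheta')-\ell(\vartheta))/2}=o(1)-\frac L2\iint\big(e^{\phi(y')/2}-e^{\phi(y)/2}\big)^2\le o(1)-cL|\vartheta'-\vartheta|^2.$$

For the inequality, restrict the integral to small $|w|$, where $\phi'\ge z/2$. Then use that $\vartheta\mapsto bK(t-\cdot)$ is an injective immersion of the compact set $\Theta$ into the square-integrable functions. A union bound over a grid now gives $\ell\le\ell(\vartheta)-L^\kappa$ off the ball, outside a negligible event.

It follows that $0\le M-\ell(\vartheta)\le CL^\kappa$. If the ball lies in $\Theta$, maximizing and integrating (14) gives

$$M=\ell(\vartheta)+Q+O(L^{-\kappa}),\qquad\frac{e^M}\Sigma=(1+o(1))\frac{L\sqrt{\det\mathbf J(b)}}{2\pi},\tag{15}$$

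where $Q=\nabla\ell(\vartheta)^{\top}\mathbf J_n^{-1}\nabla\ell(\vartheta)/(2L)$.

*Step 4: the contributing parameters.* Let $e_n(\vartheta)=E_\vartheta\ell(\vartheta)=L\iint\phi e^\phi$. Then $e_n/L$ converges uniformly, together with its $b$-derivative, to

$$I(b)=I_0|b|^a\int K^a,\qquad I_0=\langle\phi(-w)e^{\phi(-w)}+zw\rangle.$$

Step 6 shows that $I_0>0$. By enlarging $[b_1,b_2]$, we may assume that the roots $b^*$ of $I(b)=1$ are interior. There are two such roots in Case 1 and one in Case 2.

By (13), only parameters with $|e_n-L_v|\le L^{1/2+\kappa}$ contribute to (11). For each $t$ they form $b$-intervals of length $O(L^{-1/2+\kappa})$ that shrink to the roots.

Among these parameters, those whose ball leaves $\Theta$ have area $O(L^{-1+2\kappa})$. For them $e^M/\Sigma\le CL^{1+2\kappa}$, because $|\nabla\ell|\le CL^{1/2+\kappa}$ on the ball. The Berry–Esseen theorem for $\ell(\vartheta)$ gives $E_\vartheta\chi(M-L_v)=O(L^{-1/2+\kappa})$. Their contribution to the integral is thus $O(L^{-1/2+5\kappa})=o(1)$.

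*Step 5: the overshoot.* Mark each point with $|w_i|\le L^{-1/2}$ independently with probability $L^{-1/4}$. Let $\zeta$ be the contribution of the marked points to $\ell(\vartheta)$. By Lemma 3(ii), its standard deviation $\sigma_\zeta$ is at least $cL^{1/8}$. Its terms are $O(L^{-1/2})$. By the Berry–Esseen theorem, its Kolmogorov distance from the matching normal law is $O(L^{-5/8})$.

Define $Q'$ like $Q$, with the marked contribution to $\nabla\ell$ replaced by its mean. That contribution fluctuates by $O(L^{3/8})$ in every moment norm. So $Q-Q'=O(L^{-\kappa})$ and $Q'=O(L^\kappa)$ outside a negligible event. The variable $U=\ell(\vartheta)-\zeta+Q'$ is independent of $\zeta$. It is within Kolmogorov distance $O(L^{-1/2+\kappa})$ of the normal law matching $\ell(\vartheta)-\zeta$.

The function $\chi$ has total variation $2$, and its convolution with the normal density of $\zeta$ has total variation at most $1/\sigma_\zeta$. Replace first $\zeta$ and then $U$ by their normal approximations. Uniformly in $u$, this gives

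$$E_\vartheta\chi(U+\zeta-u)=E\chi(e_n+\sigma_n\mathcal N-u)+O(L^{-5/8+\kappa}),$$

where $\mathcal N$ is standard normal and $\sigma_n^2=\mathrm{Var}_\vartheta\ell(\vartheta)$. The error contributes $O(L^{-1/8+2\kappa})=o(1)$ to the integral in (11). The $O(L^{-\kappa})$ terms are removed by the inequalities

$$e^{-2\eta}\chi(u-\eta)\le\chi(u+u')\le e^{2\eta}\chi(u+\eta),\qquad|u'|\le\eta.$$

On each contributing interval, $\sigma_n^2/L$ tends to a positive constant and $\partial_be_n/L\to I'(b^*)$. Substitute $e_n$ for $b$ and use $\int\chi=1$. By (15), the integral in (11) tends to

$$B\sum_{b^*}\frac{\sqrt{\det\mathbf J(b^*)}}{2\pi|I'(b^*)|}=B\sum_{b^*}\frac{J_0}{2\pi aI_0}\left(\frac{\int K^{a-2}K'^2}{\int K^a}\right)^{1/2}.$$

*Step 6: the constant.* It remains to show that $J_0=2I_0>0$. In Case 1, $J_0=1$ and $I_0=1/2$. In Case 2, put

$$\Gamma_1=\int_0^\infty(e^{-zy-y^2/2}-1)y^{-a}dy,\qquad\Gamma_j=\int_0^\infty e^{-zy-y^2/2}y^{j-1-a}dy\quad(j\ge2).$$

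Integration by parts in (2), in $\Gamma_1$ and in $\Gamma_2$ yields

$$z\Gamma_1+\Gamma_2=0,\qquad z\Gamma_2+\Gamma_3=(1-a)\Gamma_1,\qquad z\Gamma_3+\Gamma_4=(2-a)\Gamma_2.$$

Hence $I_0/a=-z\Gamma_1-\Gamma_2/2=\Gamma_2/2$, and

$$J_0/a=z^2\Gamma_2+2z\Gamma_3+\Gamma_4=z(1-a)\Gamma_1+(2-a)\Gamma_2=\Gamma_2.$$

This proves (4). □
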